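# Rates of Convergence and Termination Bounds for a Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nurminski's decomposition algorithm minimizes a sum of two convex functions by keeping one of them and replacing the other by cutting planes. We bound its speed through the regularity of the approximated submodel.

Suppose that this submodel has linear constraints and $n\ge2$ linking variables, that the approximated function is finite, that a solution exists, and that the iterates and submodel solutions are bounded. If the convex objective of the submodel is real analytic, the best error after $k$ cycles decreases geometrically. This holds in both the primal and the dual form of the algorithm, with no strong convexity, growth or uniqueness assumption. If the objective has Hölder smoothness of order $r\ge1$, the error is $O(k^{-2r/(n-1)})$. In the primal form this exponent is attained when ties are resolved unfavourably.

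If the approximated function is a maximum of $N$ affine functions, the algorithm terminates whether or not the solution is unique. For $n\ge2$, $N\ge6\lceil n/2\rceil$ and arbitrary subgradients, the worst-case number of cycles is $(\Theta(N/n))^{\lceil n/2\rceil}$.

## 1. Introduction

The decomposition principle (Dantzig61a) and the cutting plane method (Cheney59a, Kelley60a) solve a convex problem through repeated exchanges between a master problem and its subproblems. Their cost is largely the number of these cycles. Nurminski studied the variant which minimizes $f_A+f_B$ by keeping $f_B$ in the master problem and approximating only $f_A$ (Nurminski82a). His Theorem 1 states that, for finite convex functions and bounded iterates, the master values converge to the optimum and every limit point is a solution. His Theorem 2 gives finite termination if both functions are piece-wise linear and the solution is unique. Neither theorem bounds the number of cycles, and he left the analysis of performance open.

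The later bounds known to us are of two kinds.

- For a general Lipschitz function on a box, the cutting plane method needs $O(\varepsilon^{-n})$ cycles to reach accuracy $\varepsilon$ (Lan22a, Proposition 1). An example of Nemirovski shows that exponential dependence on $n$ is unavoidable (Nesterov04a, Section 3.3).
- Geometric rates have been obtained from strong convexity. This is so in the early analyses (Wolfe70a, Topkis82a) and in those of the present algorithm. A strongly convex $f_B$ gives a dimension-free bound $O(1/\varepsilon)$, and $O(\log(1/\varepsilon))$ if the problem is also smooth (Teo10a). A smooth, strongly convex $f_B$ gives a geometric rate when $f_A$ is a Lovász extension (Zhou18a).

For a stabilized method, piece-wise smoothness and quadratic growth are sufficient for a geometric rate (Zhang25a).

We show that no curvature is needed in either function. Let the approximated submodel have linear constraints, and assume the finiteness, solvability and boundedness stated in the abstract. Theorem 1 then gives a geometric rate for every analytic convex objective and every convex $f_B$. Convex quadratic, polynomial, logistic and log-sum-exp objectives are included. For a polynomial objective the ratio depends only on the degree, on $n$, and on the number of faces of the constraint set. For objectives of finite smoothness the theorem gives a power rate, whose lowest case needs only Nurminski's hypotheses.

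Theorem 2 removes uniqueness, and piece-wise linearity of $f_B$, from his termination theorem. It also determines the worst-case number of cycles up to an absolute constant in the base. Section 5 contains the matching examples.

We write $xy$ for the inner product, $|x|$ for the Euclidean norm, $co(X)$ for the convex hull and $\partial f$ for the subdifferential. A function has *smoothness of order* $r\ge1$ if its derivatives of order $\lceil r\rceil-1$ exist and are Hölder continuous on bounded sets with exponent $r-\lceil r\rceil+1$. Every finite convex function has order 1, and order 2 means a locally Lipschitz gradient.

## 2. Formulation of the problem

The problem is

$$v^*=\min_{y\in\mathbb R^n}f(y),\qquad f=f_A+f_B. \tag{1}$$

Here $f_A$ is finite and convex, while $f_B$ is closed, proper and convex and may take the value $+\infty$. We assume that (1) has a solution $y^*$. Under the hypotheses of Nurminski's Theorem 1 this follows from that theorem. Since $f_A$ is finite, we can fix

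$$g^*\in\partial f_A(y^*)\quad\text{with}\quad -g^*\in\partial f_B(y^*). \tag{2}$$

Submodel A has internal variables $z$, linking variables $x\in\mathbb R^n$, and optimal value

$$V(x)=\min_z\{c(z,x):(z,x)\in Z\}. \tag{3}$$

The objective $c$ is finite and convex on the whole space of pairs $w=(z,x)$. The set $Z$ is a nonempty polyhedron with $F$ nonempty faces, counting $Z$ itself. We assume that $V$ is closed and that the minimum in (3) is attained whenever (3) is feasible. Both assumptions hold if $Z$ is bounded or if there are no internal variables.

The submodel can enter (1) in two ways.

- In the *primal form*, $y=x$ and $f_A=V$. A subgradient $g$ is a price vector $p$.
- In the *dual form*, $y=p$ and $f_A(p)=V^*(p)=\sup_{w\in Z}\{px-c(w)\}$. A subgradient $g$ is a proposal $x$. Up to the sign of $p$, this is the form of Nurminski's experiments.

In both forms the relation $g\in\partial f_A(y)$ is equivalent to $p\in\partial V(x)$. If it holds and $w=(z,x)$ solves (3), then $w$ minimizes $c(w')-px'$ over $w'=(z',x')\in Z$.

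Every finite convex $f_A$ has a primal representation with $c=f_A$, $Z=\mathbb R^n$ and $F=1$.

## 3. Rate of convergence of the algorithm

The algorithm of (Nurminski82a), with an explicit stopping test, is as follows.

> **BEGIN** Choose $y^0$ and put $k=0$.
>
> **Repeat**
>
> 1. Take any $g^k\in\partial f_A(y^k)$ and form the cut $a_k(y)=f_A(y^k)+g^k(y-y^k)$.
> 2. Put $f_A^k=\max\{a_0,\dots,a_k\}$ and let $y^{k+1}$ be any solution of
> $$\min_y\{f_A^k(y)+f_B(y)\}. \tag{P}$$
> 3. Compute the gap $\gamma_{k+1}=f_A(y^{k+1})-f_A^k(y^{k+1})$ and increase $k$ by one.
>
> **until** $\gamma_k=0$. **END**

A *run* is an execution in which every problem (P) has a solution. No rule is imposed on the choice of subgradients or minimizers.

The optimal values $v_k=f(y^k)-\gamma_k$ of the problems (P) are nondecreasing and do not exceed $v^*$. Therefore

$$0\le f(y^k)-v^*\le\gamma_k,\qquad 0\le v^*-v_k\le e_k:=\min_{1\le i\le k}\gamma_i. \tag{4}$$

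Thus $e_k$ bounds the error of both the best point and the current lower estimate. Put

$$\varphi_k=f_A(y^k)-f_A(y^*)-g^*(y^k-y^*),\qquad \Delta_{ij}=(g^i-g^j)(y^i-y^j).$$

By (2) and (4),

$$0\le\varphi_k\le f(y^k)-v^*\le\gamma_k\qquad(k\ge1). \tag{5}$$

The analysis uses $f_B$ only through (5).

Two lemmas are needed. The first counts cycles with comparable gaps. It uses the device of shifting points along unit normals, known from polyhedral approximation (Dudley74a, Bronshtein75a).

**Lemma 1.** *Let $n\ge2$, $\delta>0$ and $\Lambda\ge1$. Let $J$ be a set of positive indices such that $\delta<\gamma_j\le2\delta$ and $\Delta_{ij}\le\Lambda\delta$ for all $i,j\in J$. Then*

$$|J|\le C_n\Lambda^{(n-1)/2},$$

*where $C_n$ depends only on $n$.*

**Proof.** We may take $\delta=1$ and $J$ finite. By (5) the numbers $\varphi_j$ lie in $[0,2]$. At the cost of a factor 8 we may assume that they differ by at most $1/4$. We may also assume $|J|\ge2$.

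Put $h^i=g^i-g^*$. The quantity

$$f_A(y^j)-a_i(y^j)=\varphi_j-\varphi_i+h^i(y^i-y^j)$$

is nonnegative, and it is at least $\gamma_j>1$ if $i<j$. Also $h^i(y^i-y^j)+h^j(y^j-y^i)=\Delta_{ij}$. Hence, for indices in $J$,

$$-\tfrac14\le h^i(y^i-y^j)\le\Lambda+\tfrac14,\qquad\text{and}\qquad h^i(y^i-y^j)\ge\tfrac34\ \text{ if } i<j. \tag{6}$$

Let $Y=co\{y^j:j\in J\}$. The inequalities (6) are preserved if we restrict the linear forms $h^i$ to the directions of the affine hull of $Y$ and change affine coordinates there. By John's theorem (John48a), a convex body of dimension at most $n$ lies between an ellipsoid and its concentric $n$-fold dilate. So we may assume that the affine hull is a coordinate subspace containing all $h^i$, and that within it $Y$ lies between the balls of radii $1/(4n)$ and $1/4$ about the origin.

By (6), $h^i$ varies by at most $\Lambda+1/2$ on $Y$, so $|h^i|\le3n\Lambda$. The last inequality in (6) gives $|h^i|\ge3/2$ for every index but the largest, which we discard.

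Divide the remaining indices into groups with $\lambda/2<|h^i|\le\lambda$, where $\lambda$ runs over the powers of two in $[2,6n\Lambda]$. Within one group put

$$\nu^i=h^i/|h^i|,\qquad \xi^i=y^i+\nu^i,\qquad \rho=\frac1{2\sqrt\lambda}<\frac12.$$

For $i<j$, the inequality $|a+b|^2\ge4ab$ and (6) give

$$|\xi^i-\xi^j|^2\ge4(\nu^i-\nu^j)(y^i-y^j)\ge4\Big(\frac3{4\lambda}-\frac1{2\lambda}\Big)=\frac1\lambda .$$

So the open balls of radius $\rho$ about the points $\xi^i$ are disjoint.

For $y\in Y$ we have $\nu^i(\xi^i-y)\ge1-1/(2\lambda)\ge1-\rho$. The distance from $\xi^i$ to $Y$ therefore lies in $[1-\rho,1]$, and the balls lie in the shell

$$\{\xi:1-2\rho\le\operatorname{dist}(\xi,Y)\le1+\rho\}.$$

For $t\le1+\rho$ the convex body $\{\operatorname{dist}(\cdot,Y)\le t\}$ is contained in the ball of radius 2, so its surface area is at most that of this ball. Integrating over $t$, we bound the volume of the shell by $3\rho\,n2^{n-1}$ times the volume of the unit ball. The group thus has at most $3n(4\sqrt\lambda)^{n-1}$ members. Since $n\ge2$, these bounds form a geometric progression in $\lambda$, and summation proves the lemma. ∎

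The second lemma says that if $c$ is nearly affine on a segment, it remains so a little beyond the end. Statements of this type are classical. The argument for the analytic case follows the use of ideals of Taylor coefficients in (Francoise97a, Roytwarf97a).

**Lemma 2.** *Let $W$ be compact and convex. In each case below there is a constant $K\ge1$, depending only on $c$, $W$ and the order of smoothness, with the following property. If $w,w'\in W$, $\ell$ is affine and $|c-\ell|\le\mu$ on $[w,w']$, then*

$$(c-\ell)\big(w'+\eta(w'-w)\big)\le K\mu .$$

- *(a) $c$ has smoothness of order $r$, $0<\eta\le1$ and $\eta|w'-w|\le\mu^{1/r}$.*
- *(b) $c$ is real analytic and $\eta=\eta_0$, where $\eta_0\in(0,1]$ is a suitable constant depending on $c$ and $W$.*
- *(c) $c$ is a polynomial of degree at most $d$, where $d\ge1$, and $\eta=d^{-2}$. Here $K=4$.*

**Proof.** Put $u=w'-w$ and $q(t)=(c-\ell)(w'+tu)$, so that $|q|\le\mu$ on $[-1,0]$.

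(a) Taylor's formula gives a polynomial $\pi$ of degree at most $\lceil r\rceil$ such that

$$|q-\pi|\le H(\eta|u|)^r\le H\mu\quad\text{on }[-\eta,\eta],$$

where $H$ depends only on $c$, $W$ and $r$. Then $|\pi|\le(1+H)\mu$ on $[-\eta,0]$. After rescaling $t$ by $\eta$, equivalence of norms on polynomials bounds $|\pi(\eta)|$ by a constant multiple of $\mu$. The same follows for $q(\eta)$.

(b) Write $c(w'+tu)=\sum_i c_i(w',u)t^i$ near $t=0$, and fix $(w_0,u_0)\in W\times(W-W)$. The ring of real analytic germs in $(w',u,t)$ at $(w_0,u_0,0)$ is local and Noetherian. The ideal $I$ generated by $c_2,c_3,\dots$ is therefore generated by $c_2,\dots,c_m$ for some $m\ge2$. The germ

$$t^{-m-1}\Big(c(w'+tu)-\sum_{i\le m}c_it^i\Big)$$

belongs to $I+(t^j)$ for every $j$. By Krull's intersection theorem the intersection of these ideals is $I$, so the germ belongs to $I$. Consequently, for $(w',u)$ near $(w_0,u_0)$ and small $|t|$,

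$$|q(t)-\pi(t)|\le H|t|^{m+1}\max_{2\le i\le m}|\pi_i| .$$

Here $\pi(t)=\sum_{i\le m}\pi_it^i$ is the Taylor polynomial of $q$. Neither $H$ nor the neighbourhood depends on $\ell$, because $\ell$ affects only $\pi_0$ and $\pi_1$.

For small $\tau\le1$ put $A=\max_i|\pi_i|\tau^i$. Then $|q-\pi|\le H\tau A$ on $[-\tau,\tau]$. Equivalence of norms gives $\max_{[-\tau,0]}|\pi|\ge\kappa A$, with $\kappa\in(0,1]$ depending only on $m$. Fix $\tau$ so that $H\tau\le\kappa/2$. Then $A\le2\mu/\kappa$, and

$$|q|\le(m+2)A\le2(m+2)\mu/\kappa\quad\text{on }[0,\tau].$$

Finitely many of these neighbourhoods cover $W\times(W-W)$. Take the smallest $\tau$ as $\eta_0$ and the largest constant as $K$.

(c) By Chebyshev's inequality, a polynomial of degree at most $d$ bounded by $\mu$ on $[-1,1]$ is bounded at $t>1$ by $\mu\cosh(d\operatorname{arcosh}t)$. In these coordinates the prolonged point is $t=1+2d^{-2}\le\cosh(2/d)$, and $\cosh2<4$. ∎

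Let $(x^k,p^k)$ be $(y^k,g^k)$ in the primal form and $(g^k,y^k)$ in the dual form. Let $w^k=(z^k,x^k)$ be a corresponding solution of (3). Denote by $M(\varepsilon)$ the total number of indices $k\ge1$ with $\gamma_k>\varepsilon$.

**Theorem 1.** *Let $n\ge2$ and let the assumptions of Section 2 hold, in either form. Consider any run for which $\{y^k\}$ and $\{w^k\}$ are bounded.*

*(a) If $c$ has smoothness of order $r\ge1$, then*

$$M(\varepsilon)=O\big(\varepsilon^{-(n-1)/(2r)}\big),\qquad e_k=O\big(k^{-2r/(n-1)}\big).$$

*(b) If $c$ is real analytic, then for some $\beta<1$*

$$M(\varepsilon)=O(\log(1/\varepsilon)),\qquad e_k=O(\beta^k).$$

*(c) If $c$ is a polynomial of degree at most $d$, where $d\ge1$, then for $0<\varepsilon<\Gamma:=\sup_k\gamma_k$*

$$M(\varepsilon)\le C'_n\,F\,d^{\alpha(n-1)}\,\lceil\log_2(\Gamma/\varepsilon)\rceil .$$

*Here $C'_n$ depends only on $n$, and $\alpha=1$ in the primal form, $\alpha=2$ in the dual form.*

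**Proof.** The number $\Gamma$ is finite because $\gamma_k\le f_A(y^k)-a_0(y^k)$. Let $(x^*,p^*)$ and $w^*$ correspond to $(y^*,g^*)$ as above. Choose a compact convex set $W$, of diameter $D>0$, containing $w^*$ and all $w^k$.

Since $w^k$ minimizes $c(w)-p^kx$ on $Z$, there is $\sigma^k\in\partial c(w^k)$ such that

$$\sigma^k(w-w^k)\ge p^k(x-x^k)\qquad\text{for all }w=(z,x)\in Z. \tag{7}$$

Equality holds on the face which contains $w^k$ in its relative interior. The affine function $\ell_k(w)=c(w^k)+\sigma^k(w-w^k)$ satisfies $\ell_k\le c$ on the whole space.

Fix $\delta>0$ and a face of $Z$. Let $J$ consist of the indices $k$ with $\delta<\gamma_k\le2\delta$ for which $w^k$ is in the relative interior of this face. In either form, equality in (7) gives

$$\Delta_{ij}=(p^i-p^j)(x^i-x^j)=(\sigma^i-\sigma^j)(w^i-w^j)\qquad(i,j\in J). \tag{8}$$

We bound (8) by means of Lemma 2, with the following parameters:

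- in case (a), $\eta=\min\{1,\delta^{1/r}/D\}$ and $\eta'=1$;
- in case (b), $\eta=\eta'=\eta_0$;
- in case (c), $\eta=\eta'=d^{-2}$.

*Primal form.* Put $\ell(w)=V(x^*)+p^*(x-x^*)$. The convex function $c-\ell$ is nonnegative on $Z$. For $k\in J$ its value at $w^k$ is $\varphi_k\le2\delta$. Thus $0\le c-\ell\le2\delta$ on $[w^j,w^i]$.

By Lemma 2, the affine function $\ell_i-\ell$ is at most $2K\delta$ at $w^i+\eta(w^i-w^j)$. It is nonnegative at $w^i$, so

$$\eta\,(\sigma^i-\nabla\ell)(w^i-w^j)\le2K\delta .$$

Adding the same inequality with $i$ and $j$ exchanged, we obtain

$$\Delta_{ij}\le\frac{4K}{\eta}\,\delta. \tag{9}$$

*Dual form.* For $k\in J$, (5) and (7) give

$$2\delta\ge\varphi_k=c(w^*)-c(w^k)-p^k(x^*-x^k)\ge(c-\ell_k)(w^*).$$

By convexity,

$$0\le c-\ell_k\le2\delta\quad\text{on }[w^k,w^*]. \tag{10}$$

Now let $\ell$ be an affine minorant of $c$ with $\ell(w^*)=c(w^*)$. By Lemma 2 and (10), at the point $w^*-\eta(w^k-w^*)$ we have

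$$\ell_k-\ell\ge\ell_k-c\ge-2K\delta .$$

At $w^*$ we have $\ell_k-\ell\le0$. As this function is affine, it is at most $2K\delta$ at the reflected point $u^k=w^*+\eta(w^k-w^*)\in W$. Together with (10) this yields

$$0\le(c-\ell)(u^k)\le\mu:=2(K+1)\delta,\qquad(\ell_k-\ell)(u^k)\ge-2\delta .$$

Hence $0\le c-\ell\le\mu$ on $[u^j,u^i]$. Apply Lemma 2 to this segment with the parameter $\eta'$. In case (a) this is allowed because $|u^i-u^j|\le\eta D\le\mu^{1/r}$. We find that $\ell_i-\ell\le K\mu$ at $u^i+\eta'(u^i-u^j)$, whence

$$\eta\eta'\,(\sigma^i-\nabla\ell)(w^i-w^j)\le K\mu+2\delta .$$

Adding the symmetric inequality gives

$$\Delta_{ij}\le\frac{4(K^2+K+1)}{\eta\eta'}\,\delta. \tag{11}$$

*Counting.* Every $w^k$ lies in the relative interior of exactly one face. By Lemma 1, (9) and (11), at most $C_nF\Lambda^{(n-1)/2}$ gaps belong to $(\delta,2\delta]$, where

- $\Lambda=O(1+\delta^{-1/r})$ in case (a);
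- $\Lambda=O(1)$ in case (b);
- $\Lambda=84\,d^{2\alpha}$ in case (c).

Summation over $\delta=2^{-j}\Gamma$, $1\le j\le\lceil\log_2(\Gamma/\varepsilon)\rceil$, gives the bounds on $M(\varepsilon)$. The bounds on $e_k$ follow because $M(\varepsilon)<k$ implies $e_k\le\varepsilon$. ∎

With $c=f_A$, $Z=\mathbb R^n$ and $r=1$, part (a) applies under the hypotheses of Nurminski's Theorem 1. It gives $\gamma_k\to0$, and both of his conclusions then follow from (4). The case $n=1$ is covered, with the bounds for $n=2$, by adding a dummy variable.

The bounds on $M(\varepsilon)$ used the optimality of $y^{k+1}$ in (P) only through the inequality $f_A^k(y^{k+1})+f_B(y^{k+1})\le v^*$. They therefore hold for any inexact solutions of (P) which satisfy it.

## 4. Piece-wise linear case

Let $f_A=\max\{l_1,\dots,l_N\}$ with affine $l_i$. If every cut is one of the $l_i$, no cut can recur before termination, and $N$ cycles suffice. This is the classical finiteness argument. The algorithm, however, accepts any subgradient, such as one produced by a non-basic optimal solution of a linear subproblem. There may then be infinitely many possible cuts.

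Termination in this situation rests on an elementary observation, for which we claim no priority. Write $I(y)=\{i:l_i(y)=f_A(y)\}$.

**Lemma 3.** *If $i<j$ and $I(y^i)\subset I(y^j)$, then $\gamma_j=0$.*

**Proof.** The cut $a_i$ is a convex combination of the pieces indexed by $I(y^i)$. Each of them equals $f_A$ at $y^j$. Hence $f_A^{j-1}(y^j)\ge a_i(y^j)=f_A(y^j)$. ∎

The main content of the next theorem is that the resulting bound has the correct order, even within the class of Nurminski's Theorem 2.

**Theorem 2.** *Let $s=\lceil n/2\rceil$.*

*(i) If $f_A$ is a maximum of $N$ affine functions on $\mathbb R^n$, then for every $f_B$ every run stops at a solution of (1). If $N\ge6s$, it does so within $(51N/s)^s$ cycles.*

*(ii) Let $n\ge2$ and $N\ge6s$. There are $f_A$ and $f_B$, each a maximum of at most $N$ affine functions, such that (1) has a unique solution and some run begins with at least $(N/(4s))^s$ non-optimal points. Each of these points after $y^0$ is the only solution of its problem (P).*

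**Proof.** (i) By Lemma 3, the points at which cuts are made have distinct sets $I(y)$. So the run stops, and by (4) it stops at a solution.

Distinct sets $I(y)$ determine distinct faces of the epigraph of $f_A$. Factor out the lineality space of the epigraph, and truncate the result by one halfspace whose interior meets every nonempty face. This gives a polytope with at least as many faces. It has dimension $b\le n+1$ and $N'\le N+1$ facets.

By the upper bound theorem (McMullen70a), its number of faces is at most that of the dual cyclic polytope with the same parameters. The latter is simple and has

$$\binom{N'-\lceil b/2\rceil}{\lfloor b/2\rfloor}+\binom{N'-\lfloor b/2\rfloor-1}{\lceil b/2\rceil-1}\le2\Big(\frac{e(N+1)}s\Big)^s$$

vertices, where we used $\lfloor b/2\rfloor\le s\le N$. Each vertex belongs to $2^b\le2^{2s+1}$ faces. The number of cycles is thus at most

$$\big(16e(N+1)/s\big)^s\le(51N/s)^s .$$

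(ii) Let $q$ be the largest odd integer not exceeding $N/(2s)$. Then $q\ge3$ and $q\ge N/(4s)$. Section 5.2 constructs functions with at most $2sq$ pieces and a run of the required kind with $q^s$ non-optimal points. ∎

In fixed dimension the worst case is therefore of exact order $N^{\lceil n/2\rceil}$. For even $n$, the choice $q=3$ shows that $3n$ pieces can produce $3^{n/2}$ cycles.

## 5. Examples

### 5.1. Radial model

Let $n\ge2$. Let $\omega$ be a finite convex function on $\mathbb R$ which vanishes on $(-\infty,0]$ and is positive and differentiable on $(0,\infty)$. Put

$$f_A(y)=\omega(|y|-1),\qquad f_B(y)=\max\{0,\tfrac12-y_1\}.$$

Then $v^*=0$. Start at the non-optimal point $y^0=0$, which gives $a_0=0$.

Choose unit vectors $b^1,b^2,\dots$ with first coordinate at least $1/2$, each as far as possible from its predecessors. A comparison of areas shows that $k-1$ spherical caps cannot cover this part of the sphere if their radius is a sufficiently small multiple of $k^{-1/(n-1)}$. Hence, for some $\kappa\in(0,1)$ depending on $n$,

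$$b^ib^k\le1-t_k\quad(1\le i<k),\qquad t_k=\kappa k^{-2/(n-1)}.$$

Put $y^k=(1+t_k)b^k$. The gradient of $f_A$ at $y^i$ is a positive multiple of $b^i$, and $b^iy^k\le1$ for $1\le i<k$. Thus

$$a_i(y^k)\le a_i(b^i)\le f_A(b^i)=0 .$$

The nonnegative function $f_A^{k-1}+f_B$ therefore vanishes at $y^k$. So these points form a bounded run, and

$$e_k=\gamma_k=f(y^k)-v^*=\omega\big(\kappa k^{-2/(n-1)}\big).$$

Three choices of $\omega$ on $(0,\infty)$ show the limits of Theorem 1 in the primal form.

1. For $\omega(t)=t^r$, the objective $c=f_A$ has smoothness of order $r$ and the error is $\kappa^rk^{-2r/(n-1)}$. The exponent in (a) is exact for every $r\ge1$.
2. For $\omega(t)=\int_0^t\exp(-\tau^{-1/4})\,d\tau$, the objective is infinitely differentiable. Since $\omega(t)\ge(t/2)\exp(-(t/2)^{-1/4})$, the error is at least $\exp(-O(\sqrt k))$. Analyticity in (b) cannot be weakened to infinite differentiability.
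3. For $\omega(t)=2t+t^2$ we have $f_A(y)=\min\{z:z\ge0,\ z\ge|y|^2-1\}$, and the error has order $k^{-2/(n-1)}$. One convex quadratic constraint in (3) can thus invalidate (b) and (c), even with a linear objective.

The geometric rate itself cannot be replaced by a superlinear one. Take $f_A(y)=|y|^2$, $f_B(y)=3|y|^2$ and $y^k=(-1/3)^ky^0$ with $y^0\ne0$. Then $a_i(y)=|y|^2-|y-y^i|^2$. The point $y^{k+1}$ minimizes $a_k+f_B$, and $a_k$ is the largest of $a_0,\dots,a_k$ there. These points therefore form a run, whose error is $4\cdot9^{-k}|y^0|^2$.

### 5.2. Polygonal model

Fix an odd $q\ge3$ and integers $m,R\ge1$. Put $L=q^m$ and $T=RL$.

*A path of diameters.* Label the vertices of a regular $q$-gon centred at the origin by $j\in\mathbb Z_q$, placing vertex $j$ at the angle $j\pi(q+1)/q$. Consecutive labels then span a longest chord. Let $Q\subset\mathbb R^{2m}$ be the product of $m$ such polygons. Its gauge $G$ is a maximum of $mq$ linear forms. Its vertices are labelled by $\mathbb Z_q^m$, and two vertices whose labels differ by a vector in $\{\pm1\}^m$ are at distance $D=\operatorname{diam}Q$.

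Take the vector $(1,\dots,1)$ and the $m-1$ vectors obtained from it by changing the sign of one of the last $m-1$ coordinates. Their determinant is $\pm2^{m-1}$, so they form a basis of $\mathbb Z_q^m$. A back-and-forth traversal of the grid of coefficients in this basis visits every vertex of $Q$ once and moves along diameters. Join $R$ translates of this path by further such moves. We obtain vertices $b^0,\dots,b^{T-1}$ with $|b^k-b^{k+1}|=D$, in which no vertex is repeated within any of the $R$ blocks of length $L$.

For $k\le T-2$ put $u^k=2(b^k-b^{k+1})/D^2$. All vertices have the same norm, so $u^kb^k=1$ and $u^kb^{k+1}=-1$. For $b\in Q$, expansion of $|b-b^{k+1}|^2\le D^2$ and $|b-b^k|^2\le D^2$ gives

$$-1+\frac{|b-b^{k+1}|^2}{D^2}\le u^kb\le1-\frac{|b-b^k|^2}{D^2}. \tag{12}$$

In particular $|u^ky|\le G(y)$, and $u^ky=-G(y)$ holds only on the ray through $b^{k+1}$.

Choose $\theta\in(0,1/4]$ such that $|b-b'|^2\ge2\theta D^2$ for distinct vertices $b,b'$. Put

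$$\rho_k=2^{-\lfloor k/L\rfloor},\qquad y^k=\rho_kb^k,\qquad\tau_k=\theta^{2k+2}.$$

Then

$$u^iy^j\le(1-2\theta)\rho_i\qquad(i<j). \tag{13}$$

Within a block this follows from (12), and across blocks it follows from $\rho_j\le\rho_i/2$.

*The functions.* Let $\Phi$ be continuous and piece-wise linear on $[0,\infty)$, with $\Phi(0)=0$ and breakpoints $2^{-j}$ for $0\le j<R$. Its slope is $\theta^{2jL+1}$ immediately to the right of $2^{-j}$ and $\theta^{2(j+1)L+1}$ immediately to the left. Thus $\Phi$ is convex and has $R+1$ slopes, all in $(0,1)$.

The number $\tau_k$ lies strictly between the two slopes at $\rho_k$, and the left slope is at most $\theta\tau_k$. Therefore

$$\rho_k\text{ is the only minimizer of }\Phi(\rho)-\tau_k\rho,\qquad0<\Phi(\rho_k)\le\theta\tau_k\rho_k. \tag{14}$$

Define

$$f_A(y)=\Phi(G(y)),\qquad f_B=\theta^{-2}f_A .$$

The only solution of (1) is the origin, so none of $y^0,\dots,y^{T-1}$ is optimal.

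*The run.* Let $k\le T-2$. By (14) and $u^ky\le G(y)$, the function

$$a_k(y)=\Phi(\rho_k)+\tau_k(u^ky-\rho_k)$$

is a minorant of $f_A$. It is exact at $y^k$, so it is an admissible cut. Up to an additive constant, $\theta^2(a_k+f_B)$ equals

$$\big[\Phi(G(y))-\tau_{k+1}G(y)\big]+\tau_{k+1}\big[G(y)+u^ky\big].$$

The first bracket is least exactly when $G(y)=\rho_{k+1}$. The second is nonnegative and vanishes exactly on the ray through $b^{k+1}$. Hence $y^{k+1}$ is the only minimizer of $a_k+f_B$.

For $i<k$ we have $\tau_k\le\theta^2\tau_i$ and $\rho_k\le\rho_i$. With (13) and (14) this gives

$$a_i(y^{k+1})\le-\theta\tau_i\rho_i<-2\tau_k\rho_k\le a_k(y^{k+1}).$$

So $f_A^k\ge a_k$ with equality at $y^{k+1}$, and $y^{k+1}$ is the only solution of (P). The run therefore passes through all $T$ points.

*Even dimension $n=2m$.* Here $s=m$. With $R=1$, both functions have at most $2sq$ pieces and $T=q^s$.

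*Odd dimension $n=2m+1$.* Here $s=m+1$. Take $R=q$, so that $T=q^s$. The additional variable serves to reduce the number of pieces.

Define $\psi$ on $[0,\infty)$ by $\psi(\rho-\Phi(\rho))=\Phi(\rho)$, and extend its first piece to negative arguments. A slope $\tau$ of $\Phi$ becomes the slope $\tau/(1-\tau)$ of $\psi$. Thus $\psi$ is convex and strictly increasing and has $R+1$ pieces. Put

$$\tilde f_A(y,t)=\max\{\psi(t),\,G(y)-t\},\qquad\tilde f_B=\theta^{-2}\tilde f_A .$$

These functions have at most $mq+q+1\le2sq$ pieces.

For fixed $y$, the two terms of $\tilde f_A$ are strictly monotone in opposite directions and meet at $t(y)=G(y)-\Phi(G(y))$. So $\min_t\tilde f_A(y,t)=f_A(y)$, and the minimum is attained only at $t(y)$.

Each $a_k$, regarded as independent of $t$, is consequently an admissible cut for $\tilde f_A$ at $(y^k,t(y^k))$. With these cuts, (P) has the single solution $(y^{k+1},t(y^{k+1}))$. The only solution of (1) is again the origin. This completes the proof of Theorem 2(ii).

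## 6. Conclusions

Under the assumptions of Theorem 1, the guaranteed rate is set by the regularity of the approximated submodel. It is a power of $k$ for finite smoothness and geometric for an analytic objective. The submodel kept in the master problem need only be convex. This bears on Nurminski's observation that performance depends on which submodel is approximated: if one of the two has linear constraints and an analytic objective, approximating that one secures a geometric rate.

In the piece-wise linear case termination needs no uniqueness. Allowing arbitrary subgradients, however, raises the worst-case count in fixed dimension from at most $N$ to the order $N^{\lceil n/2\rceil}$.

These are worst-case statements, and their constants grow rapidly with $n$. The slow radial runs depend on an unfavourable choice among the solutions of (P), and the polygonal runs on an unfavourable choice of subgradients. Particular selection rules may do better.

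## References

Bronshtein75a. E.M. Bronshtein and L.D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal* **16** pp. 852-853 (1975).

Cheney59a. E.W. Cheney and A.A. Goldstein, "Newton's method for convex programming and Tchebycheff approximation," *Numerische Mathematik* **1** pp. 253-268 (1959).

Dantzig61a. G.B. Dantzig and P. Wolfe, "The decomposition algorithm for linear programs," *Econometrica* **29** pp. 767-778 (1961).

Dudley74a. R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory* **10** pp. 227-236 (1974).

Francoise97a. J.-P. Françoise and Y. Yomdin, "Bernstein inequalities and applications to analytic geometry and differential equations," *Journal of Functional Analysis* **146** pp. 185-205 (1997).

John48a. F. John, "Extremum problems with inequalities as subsidiary conditions," pp. 187-204 in *Studies and Essays Presented to R. Courant*, Interscience (1948).

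Kelley60a. J.E. Kelley, "The cutting-plane method for solving convex programs," *Journal of the Society for Industrial and Applied Mathematics* **8** pp. 703-712 (1960).

Lan22a. G. Lan, "Complexity of stochastic dual dynamic programming," *Mathematical Programming* **191** pp. 717-754 (2022). arXiv:1912.07702.

McMullen70a. P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika* **17** pp. 179-184 (1970).

Nesterov04a. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer (2004).

Nurminski82a. E. Nurminski, "Convergence and numerical experiments with a decomposition algorithm," WP-82-8, IIASA, Laxenburg (1982).

Roytwarf97a. N. Roytwarf and Y. Yomdin, "Bernstein classes," *Annales de l'Institut Fourier* **47** pp. 825-858 (1997).

Teo10a. C.H. Teo, S.V.N. Vishwanathan, A.J. Smola, and Q.V. Le, "Bundle methods for regularized risk minimization," *Journal of Machine Learning Research* **11** pp. 311-365 (2010).

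Topkis82a. D.M. Topkis, "A cutting-plane algorithm with linear and geometric rates of convergence," *Journal of Optimization Theory and Applications* **36** pp. 1-22 (1982).

Wolfe70a. P. Wolfe, "Convergence theory in nonlinear programming," pp. 1-36 in *Integer and Nonlinear Programming*, ed. J. Abadie, North-Holland (1970).

Zhang25a. Z. Zhang and S. Sra, "Linearly convergent algorithms for nonsmooth problems with unknown smooth regions," arXiv:2507.19465 (2025).

Zhou18a. S. Zhou, S. Gupta, and M. Udell, "Limited memory Kelley's method converges for composite convex and submodular objectives," *Advances in Neural Information Processing Systems* **31** (2018). arXiv:1807.07531.
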